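# CONDITIONAL GROWTH CHARTS WITH DATA-DRIVEN KNOTS

Claude

*Autonomous unpublished manuscript*

The large sample theory of the semiparametric quantile model for conditional growth charts takes the spline knots as given, whereas in applications they are often chosen from the data. We determine how much searching the theory can tolerate. If the knots are selected by an arbitrary rule from $e^{L_n}$ candidates, the regression coefficients keep their usual normal limit provided that $L_n$ times the estimation error of the intercept curve tends to zero. An example, valid for splines of every order, shows that this condition cannot be relaxed. In particular, with the rate-optimal number of quasi-uniform knots, the limit survives every data-driven placement if and only if the smoothness index exceeds one. A parallel result is given for the rank score test.

**1. Introduction.** A conditional growth chart judges the latest measurement of a child against those of children with a similar history. Wei and He [18] built such charts from a quantile regression with a nonparametric function of age and a linear term in earlier measurements and covariates. Their main theorem assumes that the age function has $r\ge1$ bounded derivatives and is fitted by a regression spline with about $n^{1/(2r+1)}$ knots, where $n$ is the number of subjects. The curve is then estimated at the optimal rate, and the linear coefficients are asymptotically normal at the rate $n^{-1/2}$. The knots are fixed in advance, and the authors set aside the question of selecting them.

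Theorems of this kind go back to He and Shi [9] and He, Zhu and Fung [10]. Wang, Zhu and Zhou [17] allowed for heteroscedastic errors and varying coefficients, again with $r\ge1$ and about $n^{1/(2r+1)}$ knots. Chao, Volgushev and Cheng [5] treated the partially linear quantile process; for splines, their conditions allow slightly fewer than $n^{1/4}$ knots. Cattaneo, Feng and Shigida [4] obtained uniform expansions for purely nonparametric spline fits with nearly $n^{1/2}$ knots. For panel models, in which the nuisance fit separates into one intercept per subject, Chiang and Wu [6] and Arellano, Higgins and Weidner [1] recently relaxed the known growth conditions considerably. The theorems just mentioned concern a nuisance space that does not depend on the responses.

Selection has been studied from two other directions. Belloni, Chernozhukov and Kato [2] constructed estimators of a quantile regression coefficient that remain normal after specific penalized selection steps, under conditions that include $s^3\log^3(pn)=o(n)$ for $s$ relevant controls among $p$. Berk, Brown, Buja, Zhang and Zhao [3] protected least squares inference against arbitrary selection by widening the confidence intervals.

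Neither approach describes the usual way of fitting a growth chart. First, the number of knots is taken from an information criterion, as in the numerical work of [17]. Second, knots are moved toward the ages where growth appears to change quickly. Third, these decisions are partly informal, and the ordinary estimate is reported afterward with its ordinary standard error. One would like to know when this is justified whatever the rule may have been.

In this paper we answer that question by making the theorem of [18] uniform over a family of knot sequences. Suppose that the family has $e^{L_n}$ members, each with about $k_n=o(n^{1/2})$ quasi-uniform knots. Apart from conditions on bias and moments, the normal limit holds for every selection rule when
$$k_n\min(L_n,k_n)^2=o(n),$$
and it can fail otherwise. Thus the knots may be placed freely exactly when $k_n=o(n^{1/3})$, with no logarithmic factor. Between $n^{1/3}$ and $n^{1/2}$ knots, one may still search among $\exp\{o((n/k_n)^{1/2})\}$ candidates. We are not aware of an earlier result giving this trade-off or its necessity.

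Section 2 sets up the model and the families of knots. Section 3 contains the uniform limit theorem and its converse, and Section 4 treats the rank score test. Section 5 comments on the scope of the results, and the proofs are collected in Section 6.

**2. A global model with selected knots.** Fix $\tau\in(0,1)$. Subject $i$ contributes $m_i$ responses at times $t_{i,j}\in[0,1]$, with

$$Y_{i,j}=g_0(t_{i,j})+X_{i,j}^\top\beta_0+e_{i,j},\qquad j=1,\dots,m_i,\tag{2.1}$$

where $\beta_0\in\mathbb R^q$ and the conditional $\tau$th quantile of $e_{i,j}$ is zero. In the global model of [18], the vector $X_{i,j}$ lists some preceding measurements, their products with the elapsed times, and further covariates. The regressors may therefore depend on earlier errors of the same subject.

A *knot sequence* $\kappa$ is a partition of $[0,1]$ into intervals, whose lengths we call its spacings. Let $\mathcal S_\kappa$ be the space of splines of a fixed order $\nu\ge1$, that is, of degree $\nu-1$, with simple knots at the division points. Put $\psi(x)=\tau-I(x\le0)$ and $\rho_\tau(x)=x\psi(x)$. We write $(\hat g_\kappa,\hat\beta_\kappa)$ for any minimizer of

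$$\sum_{i,j}\rho_\tau\{Y_{i,j}-v(t_{i,j})-X_{i,j}^\top\beta\},\qquad v\in\mathcal S_\kappa,\ \beta\in\mathbb R^q.\tag{2.2}$$

Let $\mathcal K_n$ be a nonrandom family of knot sequences, finite or infinite. A *selection rule* is any function $\hat\kappa$ of the data with values in $\mathcal K_n$. Denote by $k_n$ the largest number of intervals in a member of $\mathcal K_n$, and by $\Delta_n$ the infimum of all spacings. We measure the extent of the search by

$$\ell_n=\min\Big\{\log|\mathcal K_n|,\ k_n\log\frac{e}{k_n\Delta_n}\Big\}.\tag{2.3}$$

A single knot sequence has $\ell_n=0$. We call the family *quasi-uniform* if all spacings lie between two constant multiples of $1/k_n$. In that case $\ell_n=O(k_n)$, even if the knots vary continuously.

**3. Large sample property.** We use $c$ and $C$ for positive constants that do not depend on $n$ and may change from line to line. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to functions on $[0,1]$, and $\|\cdot\|$ is the Euclidean norm. We drop the index $i$ for a generic subject, and statements about its $j$th response are conditional on $m\ge j$.

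ASSUMPTION 1. The subjects are independent and identically distributed, $m$ is bounded, and $E\sum_j\|X_j\|^4<\infty$. There is a function $p_0$, bounded away from zero and infinity, such that $E\sum_jv(t_j)=\int_0^1vp_0$ for all bounded $v$.

ASSUMPTION 2. Given $(t_j,X_j)$, the error $e_j$ has a distribution function $F_j$ with a density bounded by $C$. Moreover, $|F_j(s)-\tau-f_js|\le Cs^2$ for all $s$, where $f_j=f_j(t_j,X_j)\in[c,C]$.

Following [17], we center the regressors with density weights. Define $\eta$ and $\delta_j=X_j-\eta(t_j)$ by the requirement that

$$E\sum_jf_j\delta_jv(t_j)=0\quad\text{for all bounded }v.\tag{3.1}$$

If $f_j$ is constant, $\eta$ is the regression of $X_j$ on time, as in [18]. Let
$$J=E\sum_jf_j\delta_j\delta_j^\top,\qquad \Omega=\operatorname{Var}\Big\{\sum_j\delta_j\psi(e_j)\Big\},\qquad Z_n=n^{-1/2}\sum_{i,j}\delta_{i,j}\psi(e_{i,j}).$$

ASSUMPTION 3. The functions $g_0$ and $\eta$ are bounded, and $J$ is nonsingular.

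The next assumption involves the schedule $T=(m,t_1,\dots,t_m)$. It is needed only when the number of knots is large.

ASSUMPTION 4. Given $(T,X_j)$, the error $e_j$ has a density bounded by $C$. Given $T$, each of the $2^m$ values of $(I(e_j\le0))_{j\le m}$ has probability at least $c$.

The second part holds automatically if $e_j$ has $\tau$th quantile zero given the schedule and the earlier errors, because the signs are then independent. Dependence of the regressors on earlier errors is allowed.

Define the approximation errors
$$\alpha_n=\sup_{\kappa\in\mathcal K_n}\inf_{v\in\mathcal S_\kappa}\|g_0-v\|_\infty,\qquad \alpha_n'=\max_{l\le q}\sup_{\kappa\in\mathcal K_n}\inf_{v\in\mathcal S_\kappa}\|\eta_l-v\|_\infty,$$
and put
$$d_n=k_n+\ell_n,\qquad R_n=(d_n/n)^{1/2}+\alpha_n.$$
Finally, let $M_n\in[1,n^{1/4}]$ satisfy $P(\max_{i,j}\|X_{i,j}\|>M_n)\to0$. One can take $M_n=O(1)$ for bounded regressors, and $M_n=o(n^{1/\mu})$ if they have moments of order $\mu\ge4$.

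THEOREM 3.1. *Suppose that Assumptions 1–4 hold, that*

$$\Delta_n\ge n^{-1/2},\qquad n^{1/2}R_n(M_nR_n+\alpha_n')\to0,\tag{3.2}$$

*and that*

$$\ell_nR_n\to0.\tag{3.3}$$

(i) *We have*
$$\sup_{\kappa\in\mathcal K_n}\Big[\|\hat g_\kappa-g_0\|_2^2+\frac1n\sum_{i,j}\{\hat g_\kappa(t_{i,j})-g_0(t_{i,j})\}^2\Big]=O_p(R_n^2).$$

(ii) *We have*
$$\sup_{\kappa\in\mathcal K_n}\|\sqrt n(\hat\beta_\kappa-\beta_0)-J^{-1}Z_n\|=o_p(1).$$
*Hence, for every selection rule, $\sqrt n(\hat\beta_{\hat\kappa}-\beta_0)\to N(0,\Sigma)$ in distribution, where $\Sigma=J^{-1}\Omega J^{-1}$.*

*Assumption 4 may be omitted if $d_nR_n\to0$.*

To compare this with [18], say that a function has smoothness $r$ if its derivative of order $\lceil r\rceil-1$ is Hölder continuous with exponent $r-\lceil r\rceil+1$. For $r\le\nu$, its uniform distance from $\mathcal S_\kappa$ is at most $C$ times the $r$th power of the largest spacing; see [7], Chapter XII. Substituting this bound in (3.2) and (3.3) gives the following.

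COROLLARY 3.1. *Let Assumptions 1–3 hold. Suppose that $g_0$ has smoothness $r\in(1/2,\nu]$, that $\eta$ has smoothness greater than $1/2$, and that the regressors have moments of order $\max\{4,(4r+2)/(2r-1)\}$. Let $\mathcal K_n$ be quasi-uniform with $k_n\asymp n^{1/(2r+1)}$. Then the conclusions of Theorem 3.1 hold, with $R_n\asymp n^{-r/(2r+1)}$, in each of the following cases:*

(a) *$r>1$, with no further restriction on $\mathcal K_n$;*

(b) *$1/2<r\le1$, Assumption 4 holds, and $\log|\mathcal K_n|=o(n^{r/(2r+1)})$.*

Theorem 3.1 of [18] concerns one knot sequence and $r\ge1$. It also requires $\eta$ to have $r$ derivatives and $\delta_j$ to be independent of $e_j$. On the other hand, our conditions on sampling, moments and the boundedness of densities are stronger than those listed there.

The number of knots need not be tuned to $r$. Suppose that Assumptions 1–4 hold, the regressors are bounded, and both $g_0$ and $\eta$ have smoothness $r\in(1/2,\nu]$. Then (3.2) and (3.3) are satisfied whenever all spacings lie in $[1/\bar k_n,1/\underline k_n]$, where

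$$n^{1/(4r)}\ll\underline k_n\le\bar k_n\ll n^{1/2}\qquad\text{and}\qquad\log|\mathcal K_n|=O(n^{1/4}).\tag{3.4}$$

This covers any criterion for choosing the number of equally spaced knots within that range.

Our second theorem shows that (3.3) is needed even in the simplest version of the model.

THEOREM 3.2. *Let $m=1$ and $g_0=0$. Let $t$, $X$ and $e$ be independent, with $t$ uniform on $[0,1]$, $P(X=1)=P(X=-1)=1/2$, and $e$ normal with unit variance and $\tau$th quantile zero. Take any spline order $\nu$ and any sequences with $L_n\to\infty$ and $L_n\le k_n=o(n^{1/2})$, and put*
$$\lambda_n=(k_nL_n^2/n)^{1/4}.$$
*For large $n$ there are families $\mathcal K_n$, with all spacings in $[1/k_n,4\nu/k_n]$ and $\log|\mathcal K_n|\le L_n$, such that for every fixed $x$,*

$$P\Big\{\max_{\kappa\in\mathcal K_n}\sqrt n(\hat\beta_\kappa-\beta_0)\ge x\Big\}\ge P(\xi+c_0\lambda_n\ge x)-o(1).\tag{3.5}$$

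*Here $\xi\sim N(0,\Sigma)$, and $c_0>0$ depends only on $\nu$ and $\tau$.*

In this example $\alpha_n=\alpha_n'=0$, and both (3.2) and Assumptions 1–4 hold. Condition (3.3) follows from $\lambda_n\to0$. If $\lambda_n$ stays away from zero, the rule that reports the largest estimate has a persistent median bias. If $\lambda_n\to\infty$, that estimate is not even root-$n$ consistent.

Taking $L_n=k_n$, we find that the normal limit holds for every placement of knots with spacings in $[1/k_n,4\nu/k_n]$ if and only if $k_n=o(n^{1/3})$. Taking $k_n\asymp n^{1/(2r+1)}$ and $L_n\asymp n^{r/(2r+1)}$, we find that part (a) of Corollary 3.1 is false for $1/2<r\le1$, and that $o$ cannot be replaced by $O$ in part (b).

**4. Rank score test.** Split $\beta_0$ into $\beta_{01}\in\mathbb R^{q_1}$ and $\beta_{02}$, split $X$ accordingly into $X^{(1)}$ and $X^{(2)}$, and consider $H_0:\beta_{01}=0$. Minimize (2.2) under $H_0$, and let $\hat a_{i,j}$ be the centered regression rank scores [8] of this fit. These are numbers in $[\tau-1,\tau]$ that equal $\psi$ of the residual wherever the residual is nonzero, and that are orthogonal to $\mathcal S_\kappa$ and to $X^{(2)}$.

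Let $nV_\kappa$ be the residual cross-product matrix from the least squares regression of $X^{(1)}$ on $\mathcal S_\kappa$ and $X^{(2)}$. Define
$$S_\kappa=n^{-1/2}\sum_{i,j}X^{(1)}_{i,j}\hat a_{i,j},\qquad \mathcal T_\kappa=\frac{S_\kappa^\top V_\kappa^{-1}S_\kappa}{\tau(1-\tau)}.$$
This is the statistic of [18], except for the scores assigned to zero residuals.

ASSUMPTION D. The $f_j$ all equal one constant, and $\Omega=\tau(1-\tau)\Gamma$, where $\Gamma=E\sum_j\delta_j\delta_j^\top$.

The second requirement holds if $e_j$ has $\tau$th quantile zero given $(t_j,X_j)$ and the past of the subject.

THEOREM 4.1. *Under the conditions of Theorem 3.1, Assumption D and $H_0$, we have $\mathcal T_{\hat\kappa}\to\chi^2_{q_1}$ in distribution for every selection rule.*

The corresponding theorems of [17, 18] require one knot sequence, $r>2$ and $n^{1/(4r)}\ll k_n\ll n^{1/4}$; that of [17] also accommodates heteroscedasticity. Theorem 4.1 applies throughout the range (3.4). Conversely, the proof of Theorem 3.2 shows that $\max_\kappa\mathcal T_\kappa\to\infty$ in probability under $H_0$ in that example when $\lambda_n\to\infty$.

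**5. Further discussion.**

5.1. *Where the threshold comes from.* The following informal account may help in reading the proofs. About $nR_n$ observations lie between the fitted and the true curve, and their residuals have the wrong sign. For one knot sequence, their contribution to the score for $\beta$ behaves like a centered sum of size $(nR_n)^{1/2}$, which is negligible relative to $n^{1/2}$. Different knot sequences misclassify different observations. The largest of $e^{\ell_n}$ such sums is therefore of size $(n\ell_nR_n)^{1/2}$, and this leads to (3.3).

5.2. *Limitations.* Theorem 3.2 concerns the least favorable rule, and a particular criterion may tolerate a larger search. The converse is proved for quasi-uniform families; for other families the logarithm in (2.3) may not be needed. We do not claim that (3.2) is necessary. Finally, every candidate must approximate $g_0$ and $\eta$ well, so the results do not cover searches that include very coarse splines.

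**6. Technical proofs.** Two of our tools are classical. We pass from fixed to estimated coefficients by a form of the convexity argument in [12]. We also use the description of a regression quantile through its interpolated observations and residual signs, which is due to Koenker and Bassett [11] and was exploited by Portnoy [13]. In Lemma 6.4, that description gives an exponential bound strong enough to be summed over $\mathcal K_n$. Outer probabilities are understood where measurability is in doubt.

6.1. *Proof of Theorem* 3.1. Assumptions 1–3 and (3.2) are in force throughout. Assumption 4 and (3.3) are used only where stated. By (3.2),

$$n^{-1/2}\le R_n=o(n^{-1/4}),\qquad d_n\le nR_n^2,\qquad M_nnR_n^2=o(n^{1/2}).\tag{6.1}$$

Put $X_j^*=X_jI(\|X_j\|\le M_n)$ and $\delta_j^*=X_j^*-\eta(t_j)$. With probability tending to one no regressor is altered, so we may work with $X^*$. Since the subjects are i.i.d., $E\sum_jI(\|X_j\|>M_n)=o(n^{-1})$. The Cauchy–Schwarz inequality then gives $E\sum_j\|X_j-X_j^*\|^2=o(n^{-1/2})$. By (3.1),

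$$\Big\|E\sum_jf_j\delta_j^*w(t_j)\Big\|\le o(n^{-1/4})\|w\|_2,\qquad E\sum_jf_j\delta_j^*X_j^{*\top}\to J,\tag{6.2}$$

where the first bound is uniform in bounded $w$.

Write $\beta=\beta_0+n^{-1/2}b$. The objective function becomes
$$Q(v,b)=\sum_{i,j}\rho_\tau(e_{i,j}-u_{i,j}),\qquad u_{i,j}=(v-g_0)(t_{i,j})+n^{-1/2}b^\top X_{i,j}^*.$$
A spline $v$ minimizes $Q(\cdot,b)$ over $\mathcal S_\kappa$ if and only if there are subgradients $\hat a_{i,j}$ of $\rho_\tau$ at $e_{i,j}-u_{i,j}$ such that $\sum\hat a_{i,j}v'(t_{i,j})=0$ for all $v'\in\mathcal S_\kappa$. We then call $(v,\hat a)$ an *optimal pair at* $b$, and set
$$G_\kappa(b)=n^{-1/2}\sum_{i,j}X_{i,j}^*\hat a_{i,j}.$$

Consider optimal pairs at $b$ and $b'$. Since subgradients are monotone, $\sum(\hat a_{i,j}-\hat a'_{i,j})(u_{i,j}-u'_{i,j})\le0$. The spline terms drop out of this sum, so

$$\{G_\kappa(b)-G_\kappa(b')\}^\top(b-b')\le0.\tag{6.3}$$

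Let $\gamma$ be a bounded function whose uniform distance from each $\mathcal S_\kappa$ is at most $R$, and define
$$\mathcal W(\gamma,R)=\{v-\gamma:\ v\in\mathcal S_\kappa\text{ for some }\kappa\in\mathcal K_n,\ \|v-\gamma\|_2\le R\}.$$
We repeatedly use the inequality

$$\sup_Ip^2\le\nu^2|I|^{-1}\int_Ip^2,\tag{6.4}$$

which holds for polynomials $p$ of degree less than $\nu$ on an interval $I$. It follows by expanding $p$ in Legendre polynomials.

LEMMA 6.1. *Every $w\in\mathcal W(\gamma,R)$ satisfies $\|w\|_\infty\le Cn^{1/4}R$. For $0<\epsilon\le1$, the class is covered by $\exp\{Cd_n\log(e/\epsilon)\}$ brackets of $L_2$-length at most $\epsilon R$. The constants do not depend on $\gamma$ or $R$.*

PROOF. Let $w=v-\gamma$ with $v\in\mathcal S_\kappa$, and let $c_l$ be the supremum of $|w|$ on the $l$th interval $I_l$ of $\kappa$. Choose $v_\kappa\in\mathcal S_\kappa$ with $\|v_\kappa-\gamma\|_\infty\le R$. Applying (6.4) to $v-v_\kappa$ gives $\sum c_l^2|I_l|\le CR^2$. Hence

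$$\sum_lc_l^2\le CR^2/\Delta_n,\tag{6.5}$$

which proves the first claim. For the second, it suffices to find brackets of length $C\epsilon R$.

Fix at most $k_n$ disjoint intervals, and consider a subclass any two members of which differ by a polynomial of degree less than $\nu$ on each interval. Subtract one member and expand in orthonormal polynomials on each interval. The coefficient vectors lie in a ball of radius $2R$ in $\mathbb R^{\nu k_n}$. By comparing volumes, this ball meets at most $(C/\epsilon)^{\nu k_n}$ cubes of a lattice of mesh $\epsilon R/(\nu k_n)^{1/2}$. By (6.4), functions in the same cube differ by at most $C\epsilon R/(k_n|I|)^{1/2}$ on each of the intervals $I$. Each cube thus yields a bracket of length $C\epsilon R$ on their union.

Applying this to each $\kappa$ separately bounds the logarithm of the number of brackets by $\log|\mathcal K_n|+Ck_n\log(e/\epsilon)$.

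For the other bound in (2.3), divide $[0,1]$ into $N=\lceil2/(\epsilon^2\Delta_n)\rceil$ equal cells, and record which cells contain an interior knot. There are at most $(eN/k_n)^{k_n}$ records. For functions with the same record, the preceding construction applies outside the recorded cells.

On the cell containing the $l$th knot, $|w|\le\max(c_l,c_{l+1})$. Let $z_l$ be the least positive integer such that this maximum is at most $z_lR/(k_n\Delta_n)^{1/2}$. By (6.5), $\sum z_l\le\sum z_l^2\le Ck_n$, so there are at most $e^{Ck_n}$ possible vectors $z$. Use $\pm z_lR/(k_n\Delta_n)^{1/2}$ as the bracket on the $l$th recorded cell. These pieces add at most $CR^2/(N\Delta_n)\le C\epsilon^2R^2$ to the squared length. The logarithm of the total number of brackets is at most $k_n\log\{e/(k_n\Delta_n)\}+Ck_n\log(e/\epsilon)$. □

Let $W_i$ denote all data of subject $i$. We need the following consequence of Lemma 3.4.2 of [16]. Suppose that the functions in a class satisfy $|\Phi|\le M$ and $E\Phi^2\le\sigma^2$. Suppose also that, for some $d\ge1$ and all $\epsilon\in(0,1]$, the class is covered by $\exp\{Cd\log(e/\epsilon)\}$ brackets of $L_2(P)$-length $\epsilon\sigma$. Then

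$$E\sup_\Phi\Big|\sum_i\{\Phi(W_i)-E\Phi\}\Big|\le C\{\sigma(nd)^{1/2}+Md\}.\tag{6.6}$$

Let $\mathcal U(\gamma,R)$ be the class of vectors $u=(u_j)_{j\le m}$ with $u_j=w(t_j)+\theta^\top X_j^*$, where $w\in\mathcal W(\gamma,R)$ and $\|\theta\|\le R$. We write $|u|=\sum_j|u_j|$.

LEMMA 6.2. (i) *Suppose that $\Phi(W,0)=0$ and that $|\Phi(W,u)-\Phi(W,u')|\le|u-u'|$ for $u,u'$ in a subclass of $\mathcal U(\gamma,R)$ together with zero. Over that subclass, the left side of (6.6) is at most $CR(nd_n)^{1/2}$.*

(ii) *Let $\zeta_j$ be functions of $(t_j,X_j)$ with $|\zeta_j|\le CM_n$ and $E\sum_j\zeta_j^4\le C$. Let $\Phi=\sum_j\zeta_j\chi_j$, where $\chi_j$ is one of*
$$I(e_j\le u_j)-I(e_j\le0),\qquad I(e_j=u_j),\qquad I(|e_j|\le|u_j|).$$
*Over $\mathcal U(\gamma,R)$, the left side of (6.6) is at most $C\{(nd_nR)^{1/2}+M_nd_n\}$.*

PROOF. We have $|u|\le Cn^{1/4}R$ and $E|u|^2\le CR^2$. Combine Lemma 6.1 with a net for $\theta$. This covers $\mathcal U(\gamma,R)$ by $\exp\{Cd_n\log(e/\epsilon)\}$ brackets $[u^-,u^+]$ such that $u_j^\pm$ are functions of $(t_j,X_j)$ and $E|u^+-u^-|^2\le\epsilon^2R^2$.

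In (i), $\Phi$ varies by at most $|u^+-u^-|$ within a bracket. Apply (6.6) with $\sigma=CR$ and $M=Cn^{1/4}R$, and use $d_n=o(n^{1/2})$.

In (ii), $\chi_j$ is constant within a bracket unless $e_j$ or $-e_j$ lies in $[u_j^-,u_j^+]$. This gives a bracket for $\Phi$ whose squared length is at most $CE\sum_j\zeta_j^2(u_j^+-u_j^-)\le C\epsilon R$. Likewise $E\Phi^2\le CR$. Replace $\epsilon$ by $\epsilon^2$, and apply (6.6) with $\sigma=CR^{1/2}$ and $M=CM_n$. □

On $\mathcal W(\gamma,R)$, the function $\sum_jw(t_j)^2$ has Lipschitz constant $Cn^{1/4}R$. Part (i) therefore gives

$$\sup_{w\in\mathcal W(\gamma,R)}\Big|\sum_{i,j}w(t_{i,j})^2-n\int w^2p_0\Big|=o_p(nR^2).\tag{6.7}$$

Taking $\gamma=0$ and $R=1$, we see that, with probability tending to one,

$$\sum_{i,j}v(t_{i,j})^2\ge cn\|v\|_2^2\quad\text{for all }v\in\mathcal S_\kappa,\ \kappa\in\mathcal K_n.\tag{6.8}$$

LEMMA 6.3. *Fix $B$. Uniformly over $\kappa\in\mathcal K_n$, $\|b\|\le B$ and optimal pairs $(v,\hat a)$ at $b$,*
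$$\|v-g_0\|_2=O_p(R_n),\qquad\sum_{i,j}|\hat a_{i,j}-\psi(e_{i,j})|=O_p(nR_n).$$

PROOF. Let $R=AR_n$ for a large constant $A>\max(1,B)$, and put $\Phi(W,u)=\sum_j\{\rho_\tau(e_j-u_j)-\rho_\tau(e_j)\}$. On $\mathcal U(g_0,R)$ we have $|u|=o(1)$ uniformly. Assumption 2 therefore shows that, for large $n$,
$$E\Phi=E\sum_j\int_0^{u_j}\{F_j(s)-\tau\}\,ds$$
lies between $cE|u|^2$ and $CE|u|^2$.

Choose $v_\kappa\in\mathcal S_\kappa$ with $\|v_\kappa-g_0\|_\infty\le\alpha_n$. Suppose that a minimizer $v$ has $\|v-g_0\|_2>R$. By convexity, some $\tilde v$ on the segment from $v_\kappa$ to $v$ satisfies $\|\tilde v-g_0\|_2=R$ and $Q(\tilde v,b)\le Q(v_\kappa,b)$. The value of $E\Phi$ at $(v_\kappa,b)$ is at most $C(1+B)^2R_n^2$. Its value at $(\tilde v,b)$ is at least $cA^2R_n^2$ if $A$ is large relative to $B$.

For large $A$, the supremum in Lemma 6.2(i) must then exceed $cA^2nR_n^2$. Its expectation is at most $CAnR_n^2$, so this event has probability at most $C/A$. The first claim follows.

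For the second, note that $|\hat a_{i,j}-\psi(e_{i,j})|\le I(|e_{i,j}|\le|u_{i,j}|)$. For each $u\in\mathcal U(g_0,R)$, the sum of these indicators has mean at most $CnR$. By Lemma 6.2(ii) and (6.1), it differs from its mean by $o_p(nR_n)$, uniformly in $u$. □

For the next lemma, fix $b$ and put $\tilde e_j=e_j-n^{-1/2}b^\top X_j^*$. Let $\zeta_j$ be one coordinate of $\delta_j^*$. We identify a function $w$ with the vector $(w_j)=(w(t_j))$, and define
$$D(w)=\sum_j\zeta_j\{I(\tilde e_j\le w_j)-I(\tilde e_j\le0)\}.$$
For nonrandom $w$, let $\bar D(w)=ED(w)$.

When the design matrix of $\mathcal S_\kappa$ has full column rank, the minimizers of $Q(\cdot,b)$ form a compact set. Let $\hat v_\kappa$ be the one whose coefficient vector is lexicographically smallest, and put $\hat w_\kappa=\hat v_\kappa-g_0$. By (6.8), all these fits are defined with probability tending to one.

LEMMA 6.4. *Suppose that Assumption 4 holds and that $\ell_n=\log|\mathcal K_n|$. Then each $\hat v_\kappa$ almost surely has at most $Ck_n$ zero residuals, and*
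$$\max_{\kappa\in\mathcal K_n}\Big|\sum_iD_i(\hat w_\kappa)-n\bar D(\hat w_\kappa)\Big|=O_p\big[\{n(1+\ell_n)R_n\}^{1/2}+M_nnR_n^2\big].$$

PROOF. *Step 1: conditional moments.* Let $s(w)=(I(\tilde e_j\le w_j))_{j\le m}$. For a nonrandom vector $w$ and $s\in\{0,1\}^m$, define
$$\pi(T,s,w)=P\{s(w)=s\mid T\},\qquad \mu(T,s,w)=\frac{E[D(w)I\{s(w)=s\}\mid T]}{\pi(T,s,w)}.$$
Replacing $w$ by $w'$ changes neither $s(w)$ nor $D(w)$ unless some $\tilde e_j$ lies between $w_j$ and $w_j'$. Given $T$, this has probability at most $C|w-w'|$. Hence $\pi$ is Lipschitz in $w$ with constant $C$, and the numerator of $\mu$ is Lipschitz with constant $CM_n$.

Since $n^{-1/2}M_n\to0$, Assumption 4 gives a constant $c_1>0$ such that $\pi\ge c$ whenever $\max_j|w_j|\le c_1$ and $n$ is large. On this cube, $\mu$ is Lipschitz with constant $CM_n$ and vanishes at $w=0$. Moreover,

$$E\{D(w)^2\mid T,s(w)\}\le C\sum_jE(\zeta_j^2\mid T)|w_j|.\tag{6.9}$$

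*Step 2: conditioning on the fit.* Fix $\kappa$, and condition on schedules $T_1,\dots,T_n$ for which the design matrix has full rank. Call a set $h$ of $\dim\mathcal S_\kappa$ observations a *basis* if their design rows are linearly independent. Let $v^h\in\mathcal S_\kappa$ be the spline with zero residuals on $h$, let $w^h=v^h-g_0$, and let $H$ be the set of subjects represented in $h$.

The fit $\hat v_\kappa$ has zero residuals on some basis. Otherwise, some nonzero direction would preserve all its zero residuals. The function $Q$ would be locally affine, and hence constant, in both senses of that direction. This contradicts lexicographic minimality.

Order the bases. Let $E_h$ be the event that $\hat v_\kappa=v^h$ and that $h$ is the first basis on which its residuals vanish. These events form a partition.

Since $Q$ is convex and piecewise linear, $v^h=\hat v_\kappa$ if and only if all directional derivatives of $Q$ at $v^h$ are nonnegative, and are positive in the lexicographically negative directions. These derivatives depend only on the times and on whether each residual is negative, zero or positive. Now $v^h$ is determined by the schedules and $(W_i)_{i\in H}$. Consequently the residuals of the other subjects are almost surely nonzero. This proves the claim about zero residuals. It also shows that, up to a null set, $E_h$ belongs to
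$$\mathcal G_h=\sigma\{T_1,\dots,T_n;\ W_i,\ i\in H;\ s_i(w^h),\ i\notin H\}.$$

Given the schedules and $(W_i)_{i\in H}$, the remaining subjects are independent and $w^h$ is fixed. Conditioning further on one sign vector for each subject preserves independence. Thus, given $\mathcal G_h$, the variables $D_i(w^h)$, $i\notin H$, are independent and bounded by $CM_n$. Their means are $\mu_i(w^h)$, where $\mu_i(w)=\mu\{T_i,s_i(w),w\}$.

Put $V(w)=\sum_{i,j}E(\zeta_{i,j}^2\mid T_i)|w(t_{i,j})|$, and fix $A>0$. On the $\mathcal G_h$-measurable event where $V(w^h)\le AnR_n$ and $\|w^h\|_\infty\le c_1$, Bernstein's inequality and (6.9) give
$$P\Big[\Big|\sum_{i\notin H}\{D_i(w^h)-\mu_i(w^h)\}\Big|>C\{(AnR_nx)^{1/2}+M_nx\}\ \Big|\ \mathcal G_h\Big]\le2e^{-x}.$$
The subjects in $H$ contribute at most $CM_nk_n$. Multiply the last display by $I(E_h)$, take expectations and sum over $h$. Because the $E_h$ are disjoint, the total is still at most $2e^{-x}$.

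We now take a union over $\kappa$, with $x$ equal to $\ell_n$ plus a large constant. Lemmas 6.1 and 6.3 give $\max_\kappa\|\hat w_\kappa\|_\infty=o_p(1)$. Lemma 6.3, (6.7), the fourth moment condition and the Cauchy–Schwarz inequality give $\max_\kappa V(\hat w_\kappa)=O_p(nR_n)$. Therefore

$$\max_\kappa\Big|\sum_i\{D_i(\hat w_\kappa)-\mu_i(\hat w_\kappa)\}\Big|=O_p\big[\{n(1+\ell_n)R_n\}^{1/2}+M_nd_n\big].\tag{6.10}$$

*Step 3: the conditional means.* For $w\in\mathcal W(g_0,AR_n)$ with $A\ge1$, put
$$\Phi_1(W,w)=\mu\{T,s(0),w\},\qquad\Phi_2(W,w)=\sum_j(2|w|-|\tilde e_j|)_+.$$
If $s(w)\ne s(0)$, then some $|\tilde e_j|\le|w|$, and so $\Phi_2\ge|w|$. Since $|\mu|\le CM_n|w|$, it follows that
$$|\mu\{T,s(w),w\}-\Phi_1|\le CM_n\Phi_2.$$
Also $E\Phi_2\le CE|w|^2=O(R_n^2)$, by Assumption 4.

Both $\Phi_1$ and $\Phi_2$ vanish at zero, and they have Lipschitz constants $CM_n$ and $C$. Lemma 6.2(i) applies to each of them, and $E\mu\{T,s(w),w\}=\bar D(w)$. We conclude that
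$$\sup_{w\in\mathcal W(g_0,AR_n)}\Big|\sum_i\mu_i(w)-n\bar D(w)\Big|=O_p(M_nnR_n^2).$$
Together with (6.10) and Lemma 6.3, this proves the lemma. □

LEMMA 6.5. *Under the conditions of Theorem 3.1, for every $B$,*
$$\sup\|G_\kappa(b)-Z_n+Jb\|=o_p(1),$$
*where the supremum is over $\kappa\in\mathcal K_n$, $\|b\|\le B$ and all optimal pairs.*

PROOF. First fix $b$, and use the fits $\hat v_\kappa$. By Lemma 6.3, we may assume that the corresponding $u$ lie in $\mathcal U(g_0,AR_n)$ for a large constant $A$. Choose $\eta_\kappa\in\mathcal S_\kappa^q$ with every coordinate within $\alpha_n'$ of that of $\eta$. Since $\hat a$ is orthogonal to $\mathcal S_\kappa$,
$$\sqrt n\,G_\kappa(b)=\sum_{i,j}\delta^*_{i,j}\hat a_{i,j}+\sum_{i,j}(\eta-\eta_\kappa)(t_{i,j})\hat a_{i,j}.$$

Replacing $\hat a_{i,j}$ by $\psi(e_{i,j})$ changes the last sum by $O_p(nR_n\alpha_n')$, by Lemma 6.3. The resulting sum is centered. It is uniformly $O_p\{\alpha_n'(nd_n)^{1/2}\}$, by Lemma 6.2(i) applied to the classes $\mathcal W(\eta_l,\alpha_n')$. Both bounds are $o(n^{1/2})$ by (3.2).

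With probability tending to one, the first sum equals

$$\sqrt nZ_n-\sum_{i,j}\delta_{i,j}^*\{I(e_{i,j}\le u_{i,j})-I(e_{i,j}\le0)\}\tag{6.11}$$

up to an error of norm at most $\sum\|\delta_{i,j}^*\|I(e_{i,j}=u_{i,j})$. For nonrandom $w\in\mathcal W(g_0,AR_n)$, Assumption 2, (6.1) and (6.2) show that the sum in (6.11) has expectation
$$nE\sum_jf_j\delta_j^*u_j+O(M_nnR_n^2)=\sqrt nJb+o(n^{1/2}),$$
uniformly in $w$. It remains to show that the centered sum and the error from zero residuals are $o_p(n^{1/2})$ at the fitted values, uniformly in $\kappa$.

If $d_nR_n\to0$, both statements follow from Lemma 6.2(ii), without Assumption 4. By (3.3), this covers the subsequence on which $\ell_n\ge k_n$.

On the remaining subsequence, $\ell_n=\log|\mathcal K_n|$, because $k_n\Delta_n\le1$. By Lemma 6.4, the zero residuals contribute $O(M_nk_n)=o(n^{1/2})$. Each coordinate of the sum in (6.11) equals $\sum_iD_i(\hat w_\kappa)$ plus
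$$\sum_{i,j}\zeta_{i,j}\{I(\tilde e_{i,j}\le0)-I(e_{i,j}\le0)\}.$$
This last term does not involve $\kappa$ and has variance $O(n^{1/2})$. The centered first term is $o_p(n^{1/2})$ by Lemma 6.4, (3.3) and (6.1). This proves the assertion for fixed $b$ and the chosen pairs.

Now put $\Lambda_\kappa(b)=G_\kappa(b)-Z_n+Jb$. Fix $\epsilon\in(0,1)$ and a finite $(\epsilon/2)$-net of the ball of radius $B+1$. Take $\|b\|\le B$ and any optimal pair at $b$ with $\Lambda_\kappa(b)\ne0$. Choose a net point $b'$ within $\epsilon/2$ of $b-\epsilon\Lambda_\kappa(b)/\|\Lambda_\kappa(b)\|$. By (6.3),
$$0\le\{\Lambda_\kappa(b)-\Lambda_\kappa(b')+J(b'-b)\}^\top(b'-b)\le-\tfrac\epsilon2\|\Lambda_\kappa(b)\|+\tfrac{3\epsilon}2\|\Lambda_\kappa(b')\|+\tfrac94\epsilon^2\|J\|.$$
Thus $\|\Lambda_\kappa(b)\|\le3\|\Lambda_\kappa(b')\|+5\epsilon\|J\|$. The first term is uniformly $o_p(1)$, and $\epsilon$ is arbitrary. □

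PROOF OF THEOREM 3.1. Let $\hat b_\kappa=\sqrt n(\hat\beta_\kappa-\beta_0)$. Since (2.2) is minimized jointly, there is an optimal pair at $\hat b_\kappa$ with $G_\kappa(\hat b_\kappa)=0$. In particular,

$$\hat b_\kappa^\top G_\kappa(\hat b_\kappa)=0.\tag{6.12}$$

If $\|\hat b_\kappa\|>B$, then (6.3) and (6.12) give $b^\top G_\kappa(b)\ge0$ at $b=B\hat b_\kappa/\|\hat b_\kappa\|$. By Lemma 6.5, however,
$$b^\top G_\kappa(b)\le B\|Z_n\|-cB^2+o_p(1)$$
uniformly over $\kappa$ and $\|b\|=B$. As $Z_n=O_p(1)$, we obtain $\sup_\kappa\|\hat b_\kappa\|=O_p(1)$.

Part (i) now follows from Lemma 6.3 and (6.7). Lemma 6.5 gives $\sup_\kappa\|Z_n-J\hat b_\kappa\|=o_p(1)$, and $Z_n\to N(0,\Omega)$ by the central limit theorem. This proves part (ii). □

6.2. *Proof of Theorem* 3.2. We construct knot sequences whose rank scores are far apart, and then apply the following minoration for Bernoulli sums; see Section 6.4 of [14]. Let $X_i$ be independent symmetric signs, and let $\mathcal Z\subset[-1,1]^n$ be a finite set with pairwise Euclidean distances at least $\sigma$. Then

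$$E\max_{z\in\mathcal Z}\sum_iX_iz_i\ge c\min\{\sigma(\log|\mathcal Z|)^{1/2},\sigma^2\}.\tag{6.13}$$

*The family.* Divide $[0,1]$ into $2\nu$ equal parts. There are $\nu+1$ linearly independent B-splines of order $\nu$ with simple knots on this grid and support in $[0,1]$. Some combination $\phi$ of them, with $\|\phi\|_\infty=1$, is therefore orthogonal to all polynomials of degree less than $\nu$.

Let $K=\lfloor k_n/(2\nu)\rfloor$ and $N=n/K$; both tend to infinity. Divide $[0,1]$ into equal cells $I_1,\dots,I_K$. Let $\phi_l(t)=\phi(Kt-l+1)$ on $I_l$, and let $\phi_l=0$ elsewhere. For $\omega\in\{0,1\}^K$, form a knot sequence from these cells by splitting $I_l$ into $2\nu$ equal parts when $\omega_l=1$. Its spline space contains $\phi_l$ if $\omega_l=1$. Its members are polynomials on $I_l$ if $\omega_l=0$.

By the Varshamov–Gilbert bound (Lemma 2.9 of [15]), there are at least $2^{K/8}$ vectors $\omega$, any two of which differ in at least $K/8$ coordinates. We keep $\lfloor\min(e^{L_n},2^{K/8})\rfloor$ of them as $\mathcal K_n$. Then $cL_n\le\log|\mathcal K_n|\le L_n$, and the spacings are as required.

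For this family $R_n\asymp N^{-1/2}$ and (3.2) holds, so Lemma 6.3 is available. Let $(\hat v_\omega,\hat a^\omega)$ be an optimal pair at $b=0$, chosen as a function of $(t_i,e_i)_{i\le n}$ alone. The errors are independent and have a density, so almost surely no fit has more than $Ck_n$ zero residuals.

*Good cells.* Let $\mathcal P_l$ be the set of polynomials of degree less than $\nu$ that are bounded by $N^{-1/3}$ on $I_l$. Put
$$U_l=\sum_i\phi_l(t_i)\psi(e_i),\qquad U_l'=\sup_{p\in\mathcal P_l}\Big|\sum_i\phi_l(t_i)[\psi\{e_i-p(t_i)\}-\psi(e_i)]\Big|.$$
For $l\ne l'$, the law of $(U_l,U_{l'})/\sqrt N$ does not depend on $(l,l')$. By the Lindeberg theorem, it converges to the law of two independent centered normal variables with variance $\tau(1-\tau)\int\phi^2$. Chebyshev's inequality then gives $c_2>0$ such that the proportion of cells with $|U_l|<2c_2\sqrt N$ converges in probability to a number below $1/32$.

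Since $\int\phi_lp=0$, each sum in the definition of $U_l'$ has mean $O(N\cdot N^{-2/3})=O(N^{1/3})$. Its summands have second moments at most $CK^{-1}N^{-1/3}$. The set $\mathcal P_l$ is covered by $(C/\epsilon^2)^\nu$ balls of radius $\epsilon^2N^{-1/3}$ in the uniform norm on $I_l$. As in Lemma 6.2(ii), these give brackets to which (6.6) applies, now with $d=M=1$. Hence $EU_l'\le CN^{1/3}$, and the proportion of cells with $U_l'>c_2\sqrt N$ is $o_p(1)$.

Consequently, with probability tending to one, all but $K/32$ cells are *good*, in the sense that

$$\Big|\sum_i\phi_l(t_i)\psi\{e_i-p(t_i)\}\Big|\ge c_2\sqrt N\quad\text{for all }p\in\mathcal P_l.\tag{6.14}$$

*Separation.* By (6.4) and Lemma 6.3, the number of unsplit cells on which $\hat v_\omega$ does not belong to $\mathcal P_l$ is at most
$$\nu^2KN^{2/3}\|\hat v_\omega\|_2^2=O_p(KN^{-1/3}),$$
uniformly in $\omega$. Therefore, with probability tending to one, every pair $\omega\ne\omega'$ in the family has at least $K/16$ good cells on which $\omega_l\ne\omega_l'$ and the unsplit fit belongs to $\mathcal P_l$.

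Take such a cell, with $\omega_l=1$ and $\omega_l'=0$, say. Then $\sum_i\phi_l(t_i)\hat a_i^\omega=0$, and (6.14) gives
$$c_2\sqrt N\le\sum_{t_i\in I_l}\big|\psi\{e_i-\hat v_{\omega'}(t_i)\}-\hat a_i^\omega\big|.$$
Each term on the right is at most one. Unless one of the two residuals vanishes, the term is zero or one and equals $(\hat a_i^{\omega'}-\hat a_i^\omega)^2$. Summing over the cells, we obtain
$$\|\hat a^\omega-\hat a^{\omega'}\|^2\ge c_2K\sqrt N/16-Ck_n\ge c(nk_n)^{1/2}.$$

*The largest score.* Let $z_i^\omega=\hat a_i^\omega-\psi(e_i)\in[-1,1]$, and put
$$\Xi=\max_\omega\sum_iX_iz_i^\omega=\sqrt n\Big\{\max_\kappa G_\kappa(0)-Z_n\Big\}.$$
Condition on $(t_i,e_i)_{i\le n}$. On the separation event, (6.13) and $L_n\le(nk_n)^{1/2}$ show that the conditional mean of $\Xi$ is at least $c(nk_n)^{1/4}L_n^{1/2}=c\sqrt n\lambda_n$.

By the Efron–Stein inequality, the conditional variance is at most $4\max_\omega\|z^\omega\|^2$. This is $O_p\{(nk_n)^{1/2}\}$ by Lemma 6.3. Since $L_n\to\infty$, Chebyshev's inequality gives $c_3>0$ such that

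$$P\Big\{\max_\kappa G_\kappa(0)\ge Z_n+c_3\lambda_n\Big\}\to1.\tag{6.15}$$

Under $H_0$ we have $S_\kappa=G_\kappa(0)$ and $V_\kappa\le1$, so this also proves the last assertion of Section 4.

*The largest estimate.* Fix $x$, and compute $G_\kappa(x)$ by the same rule from the residuals $Y_i-X_i(\beta_0+n^{-1/2}x)$. If the true coefficient were $\beta_0+n^{-1/2}x$, then by (6.15) the event
$$\max_\kappa G_\kappa(x)\ge n^{-1/2}\sum_iX_i\psi\{Y_i-X_i(\beta_0+n^{-1/2}x)\}+c_3\lambda_n$$
would have probability tending to one. That law and the actual one are mutually contiguous, because their log-likelihood ratio is exactly normal with variance $x^2$ and mean $\pm x^2/2$. The event therefore has probability tending to one under $\beta_0$ as well.

Under $\beta_0$, a calculation of the mean and variance shows that the right side is $Z_n-fx+c_3\lambda_n+o_p(1)$, where $f=J$ is the error density at zero. Finally, by (6.3), $G_\kappa(x)>0$ implies $\hat b_\kappa\ge x$. Since $Z_n/f\to N(0,\Sigma)$, we obtain (3.5) with $c_0=c_3/f$. □

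6.3. *Proof of Theorem* 4.1. The restricted fit gives an optimal pair at a point $\hat b_\kappa$ whose first block is zero. The second block of $G_\kappa(\hat b_\kappa)$ vanishes, and its first block is $S_\kappa$. Thus (6.12) holds, and the argument that follows it gives $\sup_\kappa\|\hat b_\kappa\|=O_p(1)$.

Under Assumption D, $J$ is a multiple of $\Gamma$. Eliminating the second block of $\hat b_\kappa$ in Lemma 6.5 yields
$$S_\kappa=Z_{n1}-\Gamma_{12}\Gamma_{22}^{-1}Z_{n2}+o_p(1)$$
uniformly in $\kappa$. The leading term does not depend on $\kappa$. It is asymptotically normal with covariance matrix $\tau(1-\tau)(\Gamma_{11}-\Gamma_{12}\Gamma_{22}^{-1}\Gamma_{21})$.

It remains to treat $V_\kappa$. Let $P_\kappa$ be the least squares projection on $\mathcal S_\kappa$, and let $X^*$ and $\delta^*$ now denote the matrices with one row for each observation. By Lemma 6.2(i) and by (6.2) with constant $f_j$,
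$$\sup_{v\in\mathcal W(0,1)}\Big\|\sum_{i,j}\delta_{i,j}^*v(t_{i,j})\Big\|=O_p\{M_n(nd_n)^{1/2}\}+o(n^{3/4})=o_p(n).$$
With (6.8), this gives $\sup_\kappa\|P_\kappa\delta^*\|=o_p(n^{1/2})$.

The matrices $(I-P_\kappa)X^*$ and $(I-P_\kappa)\delta^*$ differ in norm by at most $Cn^{1/2}\alpha_n'$, and $\alpha_n'\to0$. The law of large numbers now shows that $n^{-1}X^{*\top}(I-P_\kappa)X^*\to\Gamma$ in probability, uniformly in $\kappa$. Taking Schur complements, we find that $V_\kappa$ converges uniformly to $\Gamma_{11}-\Gamma_{12}\Gamma_{22}^{-1}\Gamma_{21}$, and the theorem follows. □
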